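# A short proof of the mean-squared error expansion for the moment density estimator

Claude

*Autonomous unpublished manuscript*

Mnatsakanov and Ruymgaart found the leading terms of the bias and mean-squared error of their moment density estimator at a fixed point of the positive half-line, for densities with a bounded and continuous second derivative. We give a short, self-contained proof of this theorem. The negative logarithmic derivative of the standardized kernel is an increasing map that fixes $1$ and $-1$. This yields an exponential envelope, and both the bias and the variance then follow by dominated convergence, without Stirling's formula or any computation with factorials. Under the corresponding assumptions of the original paper, we also recover asymptotic normality, the $n^{-4/5}$ expansion of the integrated error, and $L_1$-consistency.

**Keywords:** moment density estimator; gamma kernel; mean-squared error; dominated convergence

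**AMS Subject Classifications:** Primary: 62G07; Secondary: 62G20

## 1. Introduction

Mnatsakanov and Ruymgaart [1] derived an estimator of a density on $\mathbb R_+=(0,\infty)$ from an inversion formula for the moment problem. Their main result on this moment density estimator (MDE) is [1, Theorem 3.1]. For a density with a bounded and continuous second derivative, it gives the leading terms of the bias and the mean-squared error (MSE) at a fixed point, and with them the rate $n^{-4/5}$.

Their proof expresses the powers of the kernel through further gamma densities and evaluates the resulting quotient of factorials by Stirling's formula. Chen [2] had treated his gamma kernel in a similar way. Related estimators were studied by Mnatsakanov and Sarkisian [3], by Comte and Genon-Catalot [4], and, through the Mellin transform, by Geenens [5]. The kernels in [4] are densities of means of $m$ independent variables, with $m^{-1/2}$ acting as a bandwidth, and exponential variables give the MDE. See Ouimet [6] for a recent account of the literature.

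The work closest to our approach is that of Hoffmann and Jones [7]. They obtain the constants for several asymmetric kernels by replacing the kernel with a normal density, but they do not bound the error of this replacement. We keep the exact kernel and dominate it by one fixed function. The classical argument for a fixed kernel, which goes back to Parzen [8], then applies directly.

The normal limit of the gamma density is classical. Obtaining its normalizing constant by dominated convergence is an idea borrowed from short proofs of Stirling's formula [9–11]. Our contribution is the quick derivation of the envelope in Lemma 3.1 and its use in place of all the separate limit arguments for the MSE.

Section 2 writes the MDE in standardized form. Section 3 contains the proof of the main theorem, followed by asymptotic normality. Section 4 treats the mean integrated squared error (MISE) and $L_1$-consistency, and Section 5 compares the proofs. No result of [1] is used. The additional upper bounds in [1, Theorem 4.2, Lemma 4.1 and Theorem 4.3(ii)] are not considered here.

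## 2. Standardized form of the MDE and assumptions

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R_+$. For $\alpha>1$, let $\xi$ have the gamma density

$$g_\alpha(t)=\frac{\alpha^\alpha}{\Gamma(\alpha)}\,t^{\alpha-1}e^{-\alpha t},\qquad t>0,$$

which has mean $1$ and variance $1/\alpha$. The MDE of [1, Equation (3)] is

$$\hat f_\alpha(x)=\frac1{nx}\sum_{i=1}^n g_\alpha\Big(\frac{X_i}{x}\Big),\qquad x>0 .$$

Put $h=\alpha^{-1/2}$, and let $k_\alpha$ be the density of $(\xi-1)/h$. Thus $k_\alpha(z)=h\,g_\alpha(1+hz)$ for $z>-1/h$, and $k_\alpha(z)=0$ otherwise. This density has mean $0$, and

$$\hat f_\alpha(x)=\frac1{nhx}\sum_{i=1}^n k_\alpha\Big(\frac{X_i-x}{hx}\Big).\tag{1}$$

The substitution $u=x+hxz$ in the first two moments of a summand gives

$$f_\alpha(x):=\mathbf E\hat f_\alpha(x)=\int k_\alpha(z)f(x+hxz)\,dz,\tag{2}$$

$$nh\operatorname{Var}\hat f_\alpha(x)=\frac1x\int k_\alpha^2(z)f(x+hxz)\,dz-hf_\alpha^2(x).\tag{3}$$

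Integrals in $z$ run over $\mathbb R$, and an integrand containing $k_\alpha$ is taken to be zero for $z\le-1/h$. The right-hand sides of (2) and (3) do not depend on $n$.

The smoothness assumption of [1] is

$$f\in C^{2}(\mathbb R_+),\qquad M=\sup_{t>0}|f''(t)|<\infty.\tag{4}$$

We do not need the standing assumptions of [1] that $\alpha$ is an integer and that the distribution is determined by its moments. We write $\varphi$ for the standard normal density, so that $\int z^2\varphi(z)\,dz=1$ and $\int\varphi^2(z)\,dz=1/(2\sqrt\pi)$.

## 3. Local properties: bias, MSE and limiting distribution

**Lemma 3.1.** *As $\alpha\to\infty$, $k_\alpha(z)\to\varphi(z)$ for every $z$. For all large $\alpha$,*

$$k_\alpha(z)\le e^{2-|z|},\qquad z\in\mathbb R .$$

*Proof of Lemma 3.1.* For $z>-1/h$, using $\alpha h^2=1$,

$$\psi(z):=-(\log k_\alpha)'(z)=\alpha h-\frac{(\alpha-1)h}{1+hz}=\frac{z+h}{1+hz}.$$

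Since $h<1$, the function $\psi$ is increasing, and $\psi(\pm1)=\pm1$. So $|\psi|\le1$ on $[-1,1]$, while $\psi\ge1$ to the right of this interval and $\psi\le-1$ to its left. Hence $\int_0^z\psi\ge|z|-2$. Also $\psi(z)\to z$ uniformly on bounded sets as $h\to0$. Therefore the ratio

$$\frac{k_\alpha(z)}{k_\alpha(0)}=\exp\Big(-\int_0^z\psi(s)\,ds\Big)$$

is at most $e^{2-|z|}$ and tends to $e^{-z^2/2}$. Integrating in $z$ gives $1/k_\alpha(0)\to\sqrt{2\pi}$ by dominated convergence. In particular $k_\alpha(0)\le1$ for large $\alpha$, and both claims follow. ∎

**Theorem 3.1** ([1, Theorem 3.1]). *Assume (4) and fix $x>0$. As $\alpha\to\infty$,*

$$f_\alpha(x)-f(x)=\frac{x^2f''(x)}{2\alpha}+o\Big(\frac1\alpha\Big),\qquad 
\operatorname{Var}\hat f_\alpha(x)=\frac{\sqrt\alpha}{n}\Big\{\frac{f(x)}{2\sqrt\pi\,x}+o(1)\Big\}.\tag{5}$$

*In particular, if $\alpha=\alpha(n)\sim n^{2/5}$, then*

$$\operatorname{MSE}\{\hat f_\alpha(x)\}=n^{-4/5}\Big[\frac{f(x)}{2\sqrt\pi\,x}+\frac{x^4\{f''(x)\}^2}{4}\Big]+o(n^{-4/5}).\tag{6}$$

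*Proof of Theorem 3.1.* For $z>-1/h$, define $R_h$ by

$$f(x+hxz)=f(x)+hxzf'(x)+h^2R_h(z).$$

By Taylor's theorem, $|R_h(z)|\le Mx^2z^2/2$ and $R_h(z)\to x^2z^2f''(x)/2$. Thus $|R_h(z)|$ and $f(x+hxz)$ are both at most $C(1+z^2)$, with $C$ independent of $h$ and $z$. Lemma 3.1 therefore justifies dominated convergence in the next two lines. Since $k_\alpha$ has mass $1$ and mean $0$, Equation (2) gives

$$\alpha\{f_\alpha(x)-f(x)\}=\int k_\alpha(z)R_h(z)\,dz\longrightarrow\frac{x^2f''(x)}2\int z^2\varphi(z)\,dz=\frac{x^2f''(x)}2 .$$

In particular $hf_\alpha^2(x)\to0$, and Equation (3) gives

$$nh\operatorname{Var}\hat f_\alpha(x)\longrightarrow\frac{f(x)}x\int\varphi^2(z)\,dz=\frac{f(x)}{2\sqrt\pi\,x}.$$

This is (5). Adding the variance and the squared bias gives (6). ∎

The proof of the main theorem is now complete. The rest of this section and Section 4 contain complements.

*Remark 3.1.* The map $f\mapsto f_\alpha$ is the Post–Widder operator, and the first half of (5) is its classical Voronovskaya formula. See [12] for complete expansions.

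*Remark 3.2.* Assumption (4) can be weakened: (5) and (6) hold for every density that is twice differentiable at the point $x$. Indeed, Taylor's theorem with Peano's remainder gives the same limit for $R_h$. It also gives the bounds $C(1+z^2)$ on $|z|\le\varepsilon/h$, for some $\varepsilon\in(0,1)$. On the remaining range, Lemma 3.1 and $\int f=1$ yield

$$\int_{|z|>\varepsilon/h}k_\alpha^j(z)f(x+hxz)\,dz\le\frac{e^{j(2-\varepsilon/h)}}{hx}=o(h^2),\qquad j=1,2,$$

and $\int_{|z|>\varepsilon/h}(1+|z|)k_\alpha(z)\,dz=o(h^2)$. This range therefore contributes to neither limit.

The envelope also gives the limiting distribution without any estimate of higher moments.

**Theorem 3.2** ([1, Theorems 3.2 and 3.3]). *Assume (4), and fix $x>0$ with $f(x)>0$. If $\alpha\to\infty$ and $\sqrt\alpha/n\to0$, then*

$$\frac{\hat f_\alpha(x)-f_\alpha(x)}{\{\operatorname{Var}\hat f_\alpha(x)\}^{1/2}}\longrightarrow_d \mathrm{Normal}(0,1).$$

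*If in addition $n\alpha^{-5/2}\to0$, then*

$$\frac{n^{1/2}}{\alpha^{1/4}}\{\hat f_\alpha(x)-f(x)\}\longrightarrow_d \mathrm{Normal}\Big(0,\frac{f(x)}{2\sqrt\pi\,x}\Big).$$

*For $\alpha\sim n^\delta$, the two statements apply when $0<\delta<2$ and $2/5<\delta<2$, respectively.*

*Proof of Theorem 3.2.* By (1) and Lemma 3.1, $\hat f_\alpha(x)-f_\alpha(x)$ is a sum of $n$ independent centred variables, each bounded in absolute value by $e^2/(nhx)$ for large $\alpha$. By (5), its standard deviation is of exact order $(nh)^{-1/2}$. The ratio of the bound to the standard deviation tends to zero because $nh\to\infty$. Each Lindeberg sum therefore vanishes for large $n$, which proves the first statement. The second follows from (5), since $\sqrt{nh}\,\{f_\alpha(x)-f(x)\}=O(n^{1/2}\alpha^{-5/4})\to0$. ∎

## 4. Global properties

### 4.1. The MISE expansion

Following [1], suppose that

$$C_0=\int_0^\infty\frac{f(x)}x\,dx<\infty,\qquad C_1=\int_0^\infty\{x^2f''(x)\}^2\,dx<\infty.\tag{7}$$

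Both constants are positive, the second because no density on $\mathbb R_+$ is affine. The remainders in (5) depend on $x$, so integrating them requires an argument. Fatou's lemma gives one inequality and a change of scale gives the other.

**Theorem 4.1** ([1, Theorem 4.1]). *Under (4) and (7), as $\alpha,n\to\infty$,*

$$\operatorname{MISE}\{\hat f_\alpha\}\sim\frac{C_0\sqrt\alpha}{2\sqrt\pi\,n}+\frac{C_1}{4\alpha^2}.\tag{8}$$

*For the asymptotically minimizing choice $\alpha\sim(2\sqrt\pi\,C_1n/C_0)^{2/5}$,*

$$\operatorname{MISE}\{\hat f_\alpha\}\sim\frac54\Big(\frac{C_0}{2\sqrt\pi}\Big)^{4/5}C_1^{1/5}\,n^{-4/5}.$$

*Proof of Theorem 4.1.* Put

$$V_\alpha=nh\int_0^\infty\operatorname{Var}\hat f_\alpha(x)\,dx,\qquad B_\alpha=\alpha^2\int_0^\infty\{f_\alpha(x)-f(x)\}^2\,dx .$$

By (5) and Fatou's lemma, $\liminf V_\alpha\ge C_0/(2\sqrt\pi)$ and $\liminf B_\alpha\ge C_1/4$. It remains to prove the matching upper bounds.

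For every $t>0$ we have $\int_0^\infty f(xt)\,dx/x=C_0$. Hence (3), Tonelli's theorem and Lemma 3.1 give

$$V_\alpha\le C_0\int k_\alpha^2(z)\,dz\longrightarrow\frac{C_0}{2\sqrt\pi}.$$

For the bias, we write Taylor's integral remainder as an expectation, a known device (cf. [13]). Define the law of a positive random variable $T$ by

$$\mathbf E\,w(T)=2\alpha\,\mathbf E\Big[(\xi-1)^2\int_0^1(1-s)\,w\big(1+s(\xi-1)\big)\,ds\Big]$$

for measurable $w\ge0$. This law has mass $1$ because $\operatorname{Var}\xi=1/\alpha$. Let $u\in C^2(\mathbb R_+)$ have a bounded or nonnegative second derivative. Since $\mathbf E\xi=1$, Taylor's formula gives

$$\alpha\{\mathbf Eu(\xi)-u(1)\}=\tfrac12\,\mathbf Eu''(T).\tag{9}$$

With $u(t)=f(xt)$, the left-hand side is $\alpha\{f_\alpha(x)-f(x)\}$. Jensen's inequality and the substitution $y=xT$ then yield

$$B_\alpha\le\frac14\,\mathbf E\int_0^\infty x^4\{f''(xT)\}^2\,dx=\frac{C_1}4\,\mathbf ET^{-5}.$$

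Finally, (9) with $u(t)=t^{-3}$ and $\alpha>3$ shows that

$$\mathbf ET^{-5}=\frac\alpha6\big(\mathbf E\xi^{-3}-1\big)=\frac\alpha6\Big\{\frac{\alpha^3}{(\alpha-1)(\alpha-2)(\alpha-3)}-1\Big\}\longrightarrow1 .$$

This proves (8). Minimizing its right-hand side in $\alpha$ gives the last assertion. ∎

### 4.2. Consistency in $L_1$

The next statement is [1, Theorem 4.3(i)] without the condition $C_0<\infty$. The proof is the standard argument of Scheffé and Glick; see [14, Ch. 2].

**Theorem 4.2.** *If $f$ is bounded and continuous, $\alpha\to\infty$ and $\sqrt\alpha/n\to0$, then $\mathbf E\int_0^\infty|\hat f_\alpha-f|\,dx\to0$.*

*Proof of Theorem 4.2.* Fix $x>0$. Lemma 3.1, applied in (2) and (3), gives $f_\alpha(x)\to f(x)$ and $\operatorname{Var}\hat f_\alpha(x)=O(1/(nh))$. Hence $\mathbf E|\hat f_\alpha(x)-f(x)|\to0$. Since $\int_0^\infty\hat f_\alpha\,dx=\mathbf E\xi^{-1}=\alpha/(\alpha-1)$,

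$$\mathbf E\int_0^\infty|\hat f_\alpha-f|\,dx=\frac1{\alpha-1}+2\int_0^\infty\mathbf E\{f(x)-\hat f_\alpha(x)\}_+\,dx .$$

The last integrand tends to zero and is at most $f(x)$, so dominated convergence applies. ∎

## 5. Comparison with earlier proofs

Besides Taylor's theorem, the proof of Theorem 3.1 in [1] has four ingredients:

1. an auxiliary family of gamma densities, with an exact formula for the moments of a summand;
2. Stirling's formula, applied to $\Gamma(2\alpha-1)/\Gamma^2(\alpha)$;
3. the $\delta$-sequence property of the auxiliary family;
4. the fact that the averaged Taylor remainder is $o(1/\alpha)$.

The second is quoted, and the third and fourth are stated without proof. The fourth needs a tail estimate of its own, such as uniform integrability of $\alpha(\xi-1)^2$, which does not follow from the $\delta$-sequence property.

Lemma 3.1 replaces all four, and it is proved from one derivative and the Gaussian integral. The value of the normalizing constant of $g_\alpha$ is never used in Section 3. Stirling's formula is in fact a by-product, since it is the statement $k_\alpha(0)\to(2\pi)^{-1/2}$.

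The normal substitution of [7] leads to the same constants. To turn it into a proof, one must show that it changes the mean of the estimator by only $o(h^2)$, although the skewness of $k_\alpha$ is $2h$. Here no rate of normal approximation is needed. The constant and linear Taylor terms are removed using the exact kernel before any limit is taken, and pointwise convergence under an envelope is then enough. Nor does the argument need a general local limit theorem or the transform expansions of [5].
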